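# Rollback by Expert Spot Checks: The Exact Limiting Competitive Ratio Against the Best of Many Candidate Annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy human review can add errors to a machine-labeled dataset, so an annotation pipeline must decide which edits to roll back. We ask how well this can be done with a limited number of exact expert labels. A policy receives the machine labeling and $K$ alternative labelings, all with arbitrary unknown errors. Its competitive ratio is the worst case, over datasets of every size, of its expected error divided by the error of the best candidate. With $tK$ expert queries, we determine the limit of the optimal ratio as $K\to\infty$ for every fixed $t>1$. For integer $t$ the limit is $1+\frac1t\left(\frac{t-1}{2t}\right)^{t-1}$, which equals $9/8$ at $t=2$ and $28/27$ at $t=3$. The lower bound already holds for checkpoints on one budget–accuracy path, if the dataset may be exponentially large in $K$. For every $K$, the optimal ratio is infinite with $K-1$ queries and at most an absolute constant with $K$ queries. For all $K$ and $0<\varepsilon\le1$, ratio $1+\varepsilon$ takes $\Theta(K\log(2/\varepsilon)+\varepsilon^{-2}\log(K+1))$ queries, whereas adopting one candidate wholesale takes $\Omega(K/\varepsilon)$.

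## 1 Introduction

Hybrid annotation combines cheap machine labels, fallible human reviews and scarce expert judgments. The HAC-R pipeline (Anonymous, 2026) starts from the observation that additional review can hurt. On CIFAR-100N, accuracy rises and then falls as crowd labels replace machine labels. HAC-R therefore uses a fixed score to roll back some replacements, and sends a few doubtful examples to an expert.

A fixed score does not adapt to the reviewers. In the controlled experiments of that paper, rollback gains 0.30–1.32 accuracy points at 40% human noise and loses 0.49–2.99 points at 10%. Its authors leave reliability-adaptive rollback to future work. A practitioner is thus left with many versions of one dataset, produced by different reviewers, review budgets and rollback rules. We ask: *given a budget of expert labels, how close can any pipeline come to the best version?*

Two obstacles arise. The first is **unknown scale**: the best version may have ten errors or ten million, and estimating that number can take a sample comparable to the dataset. The second is **shared errors**: many versions may edit the same few erroneous examples, so the same errors can trigger many audits.

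We address both with *audited rollback*, which has three stages. *Locate* finds a reference labeling and a bound on the scale. *Sieve* spot-checks edits to that reference, rolls back those that fail, and pools the others for a joint audit. *Select* resolves a small shortlist. Each candidate is spot-checked once, and the remaining work takes a vanishing share of the budget.

We make three contributions, all for an exact expert and the worst case over datasets. (i) We determine the optimal limiting ratio for every fixed budget of $t>1$ queries per alternative labeling. (ii) We determine the number of queries needed for ratio $1+\varepsilon$ up to absolute constants, for all $K$ and $0<\varepsilon\le1$. (iii) We obtain a constant ratio at the smallest budget that permits a finite one. The best earlier bound we know at that budget is logarithmic in $K$ (Gupta et al., 2023).

## 2 Problem Settings and Assumption

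**Candidate annotations.** A dataset has $N$ examples with unknown true labels $Y_1,\dots,Y_N$ in a finite set. For labelings $g,h$, let $d(g,h)$ count their disagreements, and put $\mathrm{err}(h)=d(h,Y)$. We are given the machine labeling $h_0=Y^M$ and alternatives $h_1,\dots,h_K$, with $K\ge1$. Write $n=K+1$, fix a best candidate $h^\star$, and let $\mathrm{OPT}=\mathrm{err}(h^\star)$.

The candidates form a *path* if each $h_j$ replaces $Y^M$ by the same human labeling $Y^H$ on a prefix of one acquisition order. This is the setting of Figure 1(a) of Anonymous (2026).

**Expertise assumption.** As in HAC-R, an expert query at example $i$ returns $Y_i$. We assume nothing about the rates, ordering or dependence of the candidates' errors.

**Budget settings.** The candidates are already available, so we count only expert queries. A policy sees the candidates, makes at most $m$ adaptive and possibly random queries in every run, and outputs a labeling $\widehat Y$. It is *$\rho$-competitive* if

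$$\mathbb E\,\mathrm{err}(\widehat Y)\le\rho\cdot\mathrm{OPT}\tag{1}$$

for every $N$, label set, candidate list and $Y$. Let $R(K,m)$ be the infimum of the attainable $\rho$.

Our lower bounds use binary labels and allow arbitrary outputs unless stated otherwise. Our policies work for every label set and only perform rollback: each output label is some candidate's label for that example. Logarithms are natural unless a base is shown.

## 3 Audited Rollback

### 3.1 Pipeline Overview

Fix $t\ge1$, and let $T\in\{\lfloor t\rfloor,\lceil t\rceil\}$ be random with mean $t$. A **spot check of $h$ against $g$** queries $T$ independent uniform examples from the set where they disagree. It *passes* if $g$ is wrong on at least one of them, and *fails* otherwise. If $h=g$, it fails without a query.

A passing candidate is retained, and a failing one is replaced by $g$. The three stages choose the references $g$ so that the retained labelings are cheap to compare. Set $L=\lceil n^{9/10}\rceil$.

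### 3.2 Locate

Give all $n$ candidates weight one and start an empty shortlist. Repeat these steps until every candidate has been checked or $L$ checks have passed.

1. Let $c$ be the example-wise weighted plurality vote of all $n$ candidates. Add $c$ to the shortlist if it is new.
2. Spot-check against $c$ the unchecked candidate $h$ that is farthest from $c$.
3. If the check passes, add $h$ to the shortlist. Choose one drawn example where $c$ is wrong, called a *witness*, and halve the weight of every candidate that is wrong there.

The shortlist now has at most $2L$ members. If all candidates have been checked, go to Select.

Otherwise, let $r$ be the smallest distance $d(h,c)$ among the passing checks, and keep the reference $c$ of that check. By the farthest-first rule, every unchecked candidate is within distance $r$ of this $c$.

### 3.3 Sieve

Start with an empty set $U$ of examples. For each unchecked candidate $h$ in turn, define

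$$g(i)=\begin{cases}h(i),&i\in U,\\ c(i),&i\notin U,\end{cases}\qquad D=\{i\notin U:h(i)\ne c(i)\}.\tag{2}$$

Thus $g$ rolls back the edits of $h$ on $D$. Spot-check $h$ against $g$. If the check passes, retain $h$ and add $D$ to $U$. If it fails, retain $g$.

All retained labelings equal $c$ outside the final $U$, and none is farther from $c$ than the candidate it came from. Perform a **pooled audit**: query $s=L$ independent uniform examples of $U$, and choose the retained labeling with the fewest observed errors. If $U$ is empty, choose $c$. Add the chosen labeling to the shortlist.

### 3.4 Select

The shortlist has at most $2L+1$ members, so we can afford $O(\log n)$ queries for each. Apply to it the policy of Theorem 2 with $\varepsilon=n^{-1/10}$. That policy consists of a knockout tournament and a stricter Sieve. Appendix A.3 constructs it without using Theorem 1.

## 4 Annotation Quality with Audited Rollback

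For $t\ge0$, write $t=k+\theta$ with $k=\lfloor t\rfloor$, and define

$$f_t(u)=u^k(1-\theta+\theta u),\qquad \gamma(t)=\sup_{0<u\le1/2}\frac{(1-2u)f_t(u)}{u}.\tag{3}$$

Here $f_t(u)=\mathbb E\,u^T$. Direct maximization gives $\gamma(t)=\infty$ for $t<1$ and $\gamma(t)=2-t$ for $1\le t\le5/3$. For integers $t\ge2$, the maximizer is $u=(t-1)/(2t)$, so

$$\gamma(t)=\frac1t\Big(\frac{t-1}{2t}\Big)^{t-1}.$$

**Theorem 1 (Exact limiting ratio).**

*(a) For all $K\ge1$ and $m\ge0$, we have $R(K,m)\ge1+\gamma(m/K)$. This holds even if the candidates must form a path, with no restriction on $N$.*

*(b) For every $t\ge1$ there is $C_t$ such that, for all sufficiently large $K$ and $\zeta=C_tK^{-1/10}\log K$,*

$$R\big(K,(t+\zeta)K\big)\le1+\gamma(t)+\zeta.$$

*Consequently, $\lim_{K\to\infty}R(K,tK)=1+\gamma(t)$ for every fixed $t>1$.*

Equation (3) describes one spot check. Suppose a fraction $u$ of a batch of edits is harmful and the rest is correct. The check misses all correct edits with probability $f_t(u)$. Rolling the batch back then adds $1-2u$ errors per edit to a benchmark of $u$. Theorem 1 shows that this loss is unavoidable and that all other losses vanish in the limit (proofs in Appendices A.2 and A.4).

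**Theorem 2 (Expert budget for ratio $1+\varepsilon$).** *For all $K\ge1$ and $0<\varepsilon\le1$, the least $m$ with $R(K,m)\le1+\varepsilon$ is, up to absolute constant factors,*

$$K\log\frac2\varepsilon+\frac{\log(K+1)}{\varepsilon^2}.$$

The first term pays for finding useful edits. The second pays for comparing them in one pooled audit (proofs in Appendices A.2 and A.3).

**Theorem 3 (The smallest useful budget).** *There is an absolute constant $C$ such that, for all $K\ge1$,*

$$R(K,K-1)=\infty,\qquad 3-\frac2{K+1}\le R(K,K)\le C.$$

At $m=K$ there are no spare queries for the overhead in Theorem 1(b). The proof creates them by discarding more candidates than it spends queries (Appendix A.5).

## 5 Discussion

Table 1 summarizes the limits. We use them to answer three questions. (1) Can a better fixed score replace audits? (2) Is it enough to choose one candidate? (3) How much do the first spare queries help?

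**Table 1:** Best attainable ratio as $K\to\infty$.

| Expert queries | $K-1$ | $K$ | $K+K^{0.95}$ | $1.5K$ | $2K$ | $3K$ | $4K$ |
|---|---|---|---|---|---|---|---|
| Ratio | $\infty$ | between $3$ and $C$ | $2$ | $3/2$ | $9/8$ | $28/27$ | $2075/2048$ |

**Answering RQ1: Fixed scores.** HAC-R fixes its resolved labels before consulting the expert, and then changes only the queried examples. No policy of this form has a finite ratio. Take $h_0\equiv0$, $h_1\equiv1$ and $N>2m$. For one of the truths $Y=h_0$ and $Y=h_1$, the expected error is at least $N/2-m$, although $\mathrm{OPT}=0$. Scores remain useful for generating candidates. Including the output of HAC-R among them makes (1) a guarantee relative to HAC-R itself.

**Answering RQ2: Example-wise rollback.** Call a policy *wholesale* if it outputs one candidate, possibly corrected at the queried examples.

**Proposition 1.** *A wholesale policy with $m\ge K$ queries has ratio at least $1+K/(4m)$.*

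With $t$ queries per alternative, the excess ratio of wholesale selection is therefore at least $1/(4t)$. The limiting excess ratio of example-wise rollback is $\Theta(2^{-t}/t)$.

**Answering RQ3: Spare queries.** With exactly $K$ queries the ratio is at least $3-o(1)$. An additional $o(K)$ queries reduce it to $2+o(1)$. This is why the limit in Theorem 1 excludes $t=1$.

## 6 Related Work

**Audited Hybrid Annotation.** HAC-R (Anonymous, 2026) supplies the rollback problem and the budget–accuracy path. Its theory concerns a downstream loss and gives no guarantee on annotation error. HyPAC (Zeng et al., 2026) calibrates routing thresholds for a PAC error guarantee, and ALIVE (Zhang et al., 2026) controls the risk of accepting a batch of label changes. We instead bound error relative to the best available labeling.

**Active Learning with Relative Error.** Our model is agnostic active learning over a finite class. For binary labels, Hanneke (2025) attains excess error $\xi$ with constant probability using $O(v\nu^2/\xi^2)+\widetilde O(v\min\{\mathfrak s,1/\xi\})$ queries. Here $\nu$ is the best error rate, $v$ the VC dimension and $\mathfrak s$ the star number. If $\nu$ is known, setting $\xi=\varepsilon\nu$ gives the second term of Theorem 2, plus $K$ times logarithmic factors. Given an upper bound on the best error, Price & Zhou (2023) reach four times that bound with $O(K\log(K/\delta))$ queries and failure probability $\delta$. Theorem 2 needs no such knowledge and is tight in both parameters, and Theorem 1 identifies the constants.

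Tao (2025) gives relative guarantees for monotone classification, including ratio 2 in expectation. Soltani Moakhar et al. (2026) give relative guarantees through the disagreement coefficient. These bounds grow with $N$. On binary paths, Tao's bounds are polylogarithmic in $N$ and can be better than ours when $K$ is large. Our path lower bound uses $N$ exponential in $K$.

**Elimination with $K$ Queries.** For binary labels, one can repeatedly query a random disagreement and discard the wrong candidates, following Cohn et al. (1994). This is the Random Thresholds algorithm for explainable $k$-medians, with candidates as centers and $Y$ as the data point. Gupta et al. (2023) show that its ratio is exactly $1+\sum_{j\le K}1/j$. Theorem 3 obtains a constant with the same budget and any number of classes. Their logarithmic lower bound concerns trees with $K+1$ leaves, whereas our budget restricts only depth.

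**Borrowed Techniques.** The idea of isolating a small noisy region and auditing it separately comes from Hanneke (2025). Locate uses weighted majority (Littlestone & Warmuth, 1994). Price & Zhou (2023) also reduce to a shortlist by multiplicative weights, and they use the coupling with an all-zero run that appears in our lower bounds. Tournaments with increasing repetition appear in Feige et al. (1994). The $\varepsilon^{-2}\log(K+1)$ lower bound is standard (Kääriäinen, 2006; Beygelzimer et al., 2009), and we include a proof for our model.

## 7 Conclusions

We determined how closely any pipeline with an exact expert can match the best of many candidate annotations, in the worst case and in expectation. One spot check per candidate accounts for the entire limiting loss. The results are theoretical: the proved convergence in Theorem 1 is slow, and the constants in Theorems 2 and 3 are large. The exact value of $R(K,K)$ and the case of an imperfect expert remain open.

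## AI Use Statement

This paper was written by an AI model. The proofs have not been machine-checked.

## A Theoretical Proofs

### A.1 Three Auditing Lemmas

**Lemma 1 (Spot check).** *For a spot check of $h$ against $g$ with mean $t\ge1$,*

$$\mathbb E\big[(\mathrm{err}(g)-\mathrm{err}(h))_+\mathbf 1\{\text{fail}\}\big]\le\gamma(t)\,\mathrm{err}(h).$$

*Proof.* Assume the disagreement set $D$ is nonempty, and let $g$ be right on a fraction $u$ of it. Then $h$ is wrong on those examples. Hence $\mathrm{err}(h)\ge u|D|$ and $\mathrm{err}(g)-\mathrm{err}(h)\le(1-2u)|D|$. The check fails with probability $f_t(u)$. The left side vanishes if $u=0$ or $u>1/2$, and otherwise (3) applies. ∎

A *duel of size $s$* queries $s$ independent uniform disagreements of two labelings and keeps the one with fewer observed errors. Ties are broken arbitrarily, and identical labelings need no query.

**Lemma 2 (Duel).** *The winner's expected error is at most $1+6/\sqrt s$ times the smaller of the two errors.*

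*Proof.* Let $h$ be the better labeling and $g$ the other. Let them be wrong on fractions $u\le v$ of their disagreement set $D$, and let $P$ be the probability that $g$ wins. The expected excess error is $(v-u)P|D|$, and $\mathrm{err}(h)\ge u|D|$. It suffices to show $(v-u)P\le6u/\sqrt s$.

If $u\ge1/4$, Hoeffding's inequality gives

$$(v-u)P\le(v-u)e^{-s(v-u)^2/2}\le1/\sqrt s\le4u/\sqrt s.$$

Suppose $u<1/4$. At least one labeling is wrong at every draw, so $g$ can win only if $h$ is wrong on at least half the draws. Markov's inequality gives $P\le2u$, and Chebyshev's gives $P\le16u/s$. The geometric mean of these bounds is at most $6u/\sqrt s$. ∎

**Lemma 3 (Pooled audit).** *Suppose at most $n$ labelings $g_j$ equal $c$ outside $U$ and satisfy $d(g_j,c)\le r$. For every $\lambda\in(0,1]$, the output $\hat g$ of a pooled audit with $s$ draws satisfies*

$$\mathbb E\,\mathrm{err}(\hat g)\le\min_j\mathrm{err}(g_j)+\frac{|U|\log n}{\lambda s}+2\lambda r.$$

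*Proof.* Assume $U\neq\emptyset$, and let $g_1$ be best. At a uniform example of $U$, put $X_j=\mathbf 1\{g_1\text{ wrong}\}-\mathbf 1\{g_j\text{ wrong}\}$. Then $|X_j|\le1$ and $\mathbb EX_j^2\le2r/|U|$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb Ee^{\lambda(X_j-\mathbb EX_j)}\le e^{2\lambda^2r/|U|}.$$

By Jensen's inequality, the sample means satisfy

$$\mathbb E\max_j(\bar X_j-\mathbb EX_j)\le\frac1{\lambda s}\log\sum_j\mathbb Ee^{\lambda s(\bar X_j-\mathbb EX_j)}\le\frac{\log n}{\lambda s}+\frac{2\lambda r}{|U|}.$$

The excess error of $g_j$ is $-|U|\,\mathbb EX_j$, and the chosen index has $\bar X_j\ge0$. Its excess error is therefore at most $|U|\max_j(\bar X_j-\mathbb EX_j)$. ∎

### A.2 Proofs of the Lower Bounds

Fix a policy with finite ratio $\rho$. Its *transcript* consists of its random seed, queries and answers. Its *null run* is the run in which every answer is $0$. Inequality (1) remains valid after averaging over a random $Y$.

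**Theorem 1(a).** Take consecutive blocks $B_1,\dots,B_K$ with $|B_j|=b^j$, for an integer $b>m$. Let $Y^M\equiv0$ and $Y^H\equiv1$, and let $h_j$ be the indicator of $B_1\cup\dots\cup B_j$. These candidates form a path.

The truth $Y\equiv0$ has $\mathrm{OPT}=0$, so the null run outputs all zeros almost surely. Let $T_j$ count the distinct examples it queries in $B_j$. Choose $j$ with $\mathbb ET_j\le m/K$.

Fix $0<u\le1/2$. Set $Y=0$ outside $B_j$. Inside $B_j$, let the labels be independent, each equal to $0$ with probability $u$ and to $1$ otherwise. Let $A$ be the event that all answers are $0$. The function $t\mapsto f_t(u)$ is convex and decreasing, and equals $u^t$ at integers. Hence

$$\Pr(A)=\mathbb E\,u^{T_j}\ge f_{m/K}(u).$$

Given the transcript, the unqueried labels keep their prior distribution. Each one in $B_j$ is mislabeled with probability at least $u$, and with probability $1-u$ on $A$. Thus

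$$\mathbb E\,\mathrm{err}(\widehat Y)\ge(b^j-m)\big[u+(1-2u)f_{m/K}(u)\big].$$

Also $\mathbb E\,\mathrm{OPT}\le\mathbb E\,\mathrm{err}(h_j)\le ub^j+Kb^{j-1}$. Whichever $j$ was chosen,

$$\rho\ge\Big(1-\frac mb\Big)\frac{u+(1-2u)f_{m/K}(u)}{u+K/b}.$$

Let $b\to\infty$ and take the supremum over $u$. In particular, $R(K,K-1)=\infty$. ∎

**Lower bound in Theorem 2.** We have $\gamma(t)\ge2f_t(1/4)\ge2\cdot4^{-t}$. By Theorem 1(a), ratio $1+\varepsilon$ requires $m\ge K\log_4(2/\varepsilon)$. This covers both terms when $\varepsilon>1/4$.

Let $\varepsilon\le1/4$, $a=3\varepsilon$ and $\ell=\lfloor\log_2n\rfloor$, and suppose $m\le\ell/(72\varepsilon^2)$. Take $\ell$ blocks of size $b$. The candidates are all block-constant $\pm1$ labelings, padded with copies. Draw $\sigma$ uniformly from $\{\pm1\}^\ell$. Given $\sigma$, each label in block $j$ independently equals $\sigma_j$ with probability $(1+a)/2$. Then $\mathbb E\,\mathrm{OPT}\le\ell b(1-a)/2$.

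Let $\mathcal T$ be the transcript and $\mu_j=\mathbb E[\sigma_j\mid\mathcal T]$. Each answer carries at most $\log2-H((1+a)/2)\le a^2$ nats about $\sigma$, where $H$ is binary entropy. Pinsker's inequality and independence of the $\sigma_j$ give

$$\tfrac12\sum_j\mathbb E\mu_j^2\le\sum_jI(\sigma_j;\mathcal T)\le I(\sigma;\mathcal T)\le ma^2.$$

So the average of $\mathbb E|\mu_j|$ is at most $a\sqrt{2m/\ell}\le1/2$. An unqueried example in block $j$ is mislabeled with conditional probability at least $(1-a|\mu_j|)/2$. Letting $b\to\infty$ gives

$$\rho\ge\frac{1-a/2}{1-a}\ge1+\frac{3\varepsilon}2.$$

Thus ratio $1+\varepsilon$ also requires $m>\ell/(72\varepsilon^2)$. ∎

The next two proofs use disjoint blocks $B_0,\dots,B_K$ of size $b$, with $h_j$ the indicator of $B_j$.

**Lower bound in Theorem 3.** With $K$ queries, the null run leaves some block $B_J$ untouched. It then coincides with the run on $Y=h_J$, where $\mathrm{OPT}=0$, so it outputs $h_J$ almost surely. It follows that $J$ is almost surely unique and every other block is queried exactly once.

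Choose $j$ with $\Pr(J=j)\le1/n$, and draw $Y$ on $B_j$ as in Theorem 1(a), with zeros elsewhere. With probability at least $uK/n$, all answers are $0$ and $J\ne j$. The output is then wrong throughout $B_J$, and wrong at each unqueried example of $B_j$ with probability $1-u$. Hence

$$\mathbb E\,\mathrm{err}(\widehat Y)\ge(b-K)\Big[u+\frac{uK}n(2-2u)\Big],\qquad\mathbb E\,\mathrm{OPT}\le ub.$$

Letting $b\to\infty$ and then $u\to0$ gives $\rho\ge1+2K/n=3-2/(K+1)$. ∎

**Proposition 1.** Let the null run select $h_J$ and query $T_j$ examples of $B_j$. Put $p=K/(2m)\le1/2$. The average over $j$ of $\Pr(J\ne j)-p\,\mathbb ET_j$ is at least $(K-pm)/n\ge1/4$. Fix a $j$ attaining at least this average.

Let the labels be independent Bernoulli$(p)$ on $B_j$ and zero elsewhere. By a union bound, the policy selects a candidate other than $h_j$ with probability at least $1/4$. If $Y$ has $Z$ ones, then $h_j$ has $b-Z$ errors and every other candidate has $b+Z$. Given any transcript, $Z$ has mean at least $p(b-m)$. Allowing for $m$ corrections,

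$$\mathbb E\,\mathrm{err}(\widehat Y)\ge(1-p)b+\tfrac12p(b-m)-m.$$

Since $\mathbb E\,\mathrm{OPT}\le(1-p)b$, letting $b\to\infty$ gives $\rho\ge1+p/2$. ∎

### A.3 Proof of the Upper Bound in Theorem 2

**A reference labeling.** Pad the candidates with copies to the next power of two. Run a balanced knockout tournament with duels of size $i^4$ in round $i$. It uses at most $2n\sum_ii^42^{-i}=O(n)$ queries. Applying Lemma 2 conditionally along the branch that starts at $h^\star$ shows that the winner $c$ satisfies

$$\mathbb E\,\mathrm{err}(c)\le\prod_{i\ge1}(1+6/i^2)\,\mathrm{OPT}\le C_0\,\mathrm{OPT},\qquad C_0=e^{\pi^2}.$$

Condition on $c$, and set

$$\delta=\frac{\varepsilon}{100C_0},\qquad k=9+\lceil2\log(1/\delta)\rceil,\qquad A=n^{1/(k-1)}.$$

Run Sieve on all candidates with reference $c$ and a stricter check. It draws $4k$ examples from $D$ and passes if $c$ is wrong on at least $k$ of them. An empty $D$ fails.

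**The best retained labeling.** Consider the turn of $h^\star$. If $\mathrm{err}(g)>\mathrm{OPT}$, then $c$ is wrong on more than half of $D$. By Hoeffding's inequality, the check then fails with probability at most $e^{-k/2}\le\delta$. Since $g$ differs from $h^\star$ only where it equals $c$, failure adds at most $\mathrm{err}(c)$ errors. The best retained labeling thus has expected error at most $\mathrm{OPT}+\delta\,\mathrm{err}(c)$.

**The size of $U$.** Let $v(D)$ be the fraction of $D$ on which $c$ is wrong. The passing sets are disjoint by (2). For any check rule and any $\beta>0$, it follows that

$$\sum_{D\text{ passes},\ v(D)\ge\beta}|D|\le\frac{\mathrm{err}(c)}\beta.\tag{4}$$

Take $\beta=1/(16A)$. A set with $v=v(D)<\beta$ passes with conditional probability at most

$$\binom{4k}kv^k\le(16v)^k\le\frac{16v}n.$$

Because $v|D|\le\mathrm{err}(c)$, its expected contribution to $|U|$ is at most $16\,\mathrm{err}(c)/n$. Summing over candidates and adding (4) gives $\mathbb E|U|\le32A\,\mathrm{err}(c)$.

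**The pooled audit.** Output the result of a pooled audit with $s=\lceil\lambda^{-2}\log n\rceil$, where $\lambda=\delta/A$. By Lemma 3 with $r=|U|$, its expected excess error is at most $3\lambda\,\mathbb E|U|\le96\delta\,\mathrm{err}(c)$. Averaging over $c$,

$$\mathbb E\,\mathrm{err}(\widehat Y)\le(1+97\delta C_0)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

**The budget.** The tournament and checks use $O(n\log(2/\varepsilon))$ queries. If $\delta\le n^{-1/4}$, then $k-1\ge\frac12\log n$, so $A\le e^2$ and $s=O(\varepsilon^{-2}\log n)$. Otherwise $\delta^{-2}<n^{1/2}$ and $A^2\le n^{1/4}$, so $s=O(n^{3/4}\log n)=O(n)$. ∎

### A.4 Proof of Theorem 1(b) and the Limit

Write $\bar t=\lceil t\rceil$ and $\theta=t-\lfloor t\rfloor$. Take $n$ large enough that $L\ge13\log_2n$.

**A hard budget.** Each of the $n$ checks tosses a fresh coin with heads probability $\theta$. It makes $\lfloor t\rfloor$ draws, plus one on heads. We suppress the extra draw if more than $\theta n+n^{2/3}$ earlier coins were heads. By Chebyshev's inequality, this cap is ever reached with probability at most $n^{-1/3}$.

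The checks use at most $tn+n^{2/3}+1$ queries. The pooled audit uses at most $L$, and Select uses $O(L\log n)$ by Appendix A.3. The total is at most $tn+O(n^{9/10}\log n)$ in every run.

**The check of $h^\star$.** This candidate is checked exactly once, against some labeling $g^\star$. Put

$$\Delta=(\mathrm{err}(g^\star)-\mathrm{OPT})_+\mathbf 1\{\text{that check fails}\}.$$

Condition on the history before the check, which determines $g^\star$ and whether the cap applies. Lemma 1 holds with mean $t$, or with mean $\lfloor t\rfloor$ under the cap. Since $\gamma(\lfloor t\rfloor)\le1$,

$$\mathbb E\Delta\le(\gamma(t)+n^{-1/3})\,\mathrm{OPT}.\tag{5}$$

Let $\mathcal E$ be the event that $h^\star$ is unchecked when Locate ends. Outside $\mathcal E$, the shortlist contains a labeling with error at most $\mathrm{OPT}+\Delta$. On $\mathcal E$, Sieve retains such a labeling. It remains to bound the loss of the pooled audit on $\mathcal E$.

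**The radius.** At a witness the weighted plurality is wrong, so the wrong candidates carry at least half the weight. Each pass therefore multiplies the total weight by at most $3/4$. On $\mathcal E$ there are $L$ passes. If $h^\star$ is wrong at $w$ of their witnesses, then $2^{-w}\le n(3/4)^L$, and so

$$w\ge L\log_2(4/3)-\log_2n\ge L/3.$$

Fix $x>0$. Let $Z_x$ count the draws in Locate that come from a set of size at least $x$ and land on an error of $h^\star$. There are at most $\bar tn$ draws. Given the past, each is counted with probability at most $\mathrm{OPT}/x$. Hence

$$\mathbb E[Z_x(Z_x-1)]\le(\bar tn\,\mathrm{OPT}/x)^2.$$

On $\mathcal E\cap\{r\ge x\}$, every witness came from a set of size at least $x$. Then $Z_x\ge L/3$, and thus $Z_x(Z_x-1)\ge(L/6)^2$. Markov's inequality gives

$$\mathbb E[r\mathbf 1_{\mathcal E}]\le\int_0^\infty\min\Big\{1,\Big(\frac{6\bar tn\,\mathrm{OPT}}{Lx}\Big)^2\Big\}dx=\frac{12\bar tn}L\,\mathrm{OPT}\le12\bar t\,n^{1/10}\,\mathrm{OPT}.\tag{6}$$

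**The size of $U$.** Condition on Locate, and use (4) with $\beta=n^{-1/2}$. A set $D$ with $v(D)<\beta$ passes with probability at most $\bar t\beta$ and has size at most $r$. Therefore

$$\mathbb E\big[|U|\,\big|\,\text{Locate}\big]\le\sqrt n\,\mathrm{err}(c)+\bar t\sqrt n\,r.$$

On $\mathcal E$ we have $\mathrm{err}(c)\le\mathrm{OPT}+r$. By (6), $\mathbb E[|U|\mathbf 1_{\mathcal E}]=O_t(n^{3/5})\,\mathrm{OPT}$.

**The total loss.** Apply Lemma 3 with $s=L$ and $\lambda=n^{-1/5}$. The expected loss of the pooled audit on $\mathcal E$ is at most

$$\frac{\log n}{\lambda L}\,\mathbb E[|U|\mathbf 1_{\mathcal E}]+2\lambda\,\mathbb E[r\mathbf 1_{\mathcal E}]=O_t(n^{-1/10}\log n)\,\mathrm{OPT}.$$

Together with (5), this bounds the expected error of the best shortlisted labeling by $(1+\gamma(t)+O_t(n^{-1/10}\log n))\,\mathrm{OPT}$. Select multiplies the bound by at most $1+n^{-1/10}$, which proves (b).

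**The limit.** For $t\in(k,k+1)$ with $k\ge1$, the expression maximized in (3) has $t$-derivative $-u^{k-1}(1-u)(1-2u)\in[-1,0]$. So $\gamma$ is 1-Lipschitz on $[1,\infty)$. For $t>1$, apply (b) at any $t'\in[1,t)$ and let $t'\uparrow t$. The resulting upper limit matches (a). ∎

### A.5 Proof of the Upper Bound in Theorem 3

Remove duplicates, and let $n$ now count the distinct candidates. We use at most $n-1$ queries. Steps 1–3 discard candidates at a constant-factor loss, and Step 4 spends the saved queries.

**Step 1: Quartets.** Call four distinct candidates $a,a',b,b'$ a *quartet* if

$$\max\{d(a,a'),d(b,b')\}\le d(a,b)/4.$$

Take a maximal family of disjoint quartets, and let $q$ be its size. For each quartet, the set $S=\{i:a(i)=a'(i)\ne b(i)=b'(i)\}$ has size at least $d(a,b)/2$. Query a uniform example of $S$, and discard one of the two pairs that is wrong there.

If $h^\star$ belongs to the quartet, it is discarded with probability at most $\mathrm{OPT}/|S|$. A surviving member is within distance $\frac32d(a,b)\le3|S|$ of it. The expected loss is at most $3\,\mathrm{OPT}$.

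Let $W$ be the set of candidates outside these quartets. If $|W|\le3$, keep them all and go to Step 4, with the counts $f,p,\sigma$ below set to zero. Otherwise let $c,c'$ be a closest pair in $W$. Put $W'=W\setminus\{c,c'\}$ and $B_a=\{i:a(i)\ne c(i)\}$. Then

$$d(a,a')>|B_a|/4\qquad\text{for all distinct }a,a'\in W'.\tag{7}$$

Indeed, otherwise $d(c,c')\le d(a,a')\le d(a,c)/4$, and $a,a',c,c'$ would be another quartet.

**Step 2: Disjoint cells.** Scan $W'$ in nondecreasing order of $|B_a|$, building disjoint sets called *cells*. Let $X$ be the union of the cells built so far. If $|B_a\setminus X|\ge|B_a|/16$, call $a$ *fresh* and create the cell $B_a\setminus X$. Otherwise call $a$ *covered*.

Let $a_1,\dots,a_f$ be the fresh candidates in order, with cells $F_1,\dots,F_f$, and put $a_0=c$. Group the covered candidates into $p$ pairs, leaving at most one unpaired. Draw independent uniform examples $x_j\in F_j$, without querying them yet, and define

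$$\hat d(g,h)=\sum_j|F_j|\,\mathbf 1\{g(x_j)\ne h(x_j)\},\qquad\hat e(h)=\hat d(h,Y).$$

Then $\hat d(g,h)\le\hat e(g)+\hat e(h)$. Since the cells are disjoint, $\mathbb E\hat e(h)\le\mathrm{err}(h)$.

Consider a covered pair $a,a'$, with $a$ scanned later, and put $w=|B_a|$. Its disagreement set lies in $B_a\cup B_{a'}$, and by (7) has size in $(w/4,2w]$. Fewer than $w/8$ of these disagreements lie outside the cells built before $a$ was scanned. Each of those cells has size at most $w$.

Their contribution to $\hat d(a,a')$ therefore has mean $\mu\ge w/8$ and variance at most $w\mu\le8\mu^2$. Call the pair *separated* if $\hat d(a,a')\ge w/16$. By the Paley–Zygmund inequality, it is separated with probability at least $\frac14\cdot\frac19=\frac1{36}$.

Let $\sigma$ count the separated pairs. Since $0\le\sigma\le p$ and $\mathbb E\sigma\ge p/36$, the event $\sigma\ge p/72$ has probability at least $1/72$. It does not depend on $Y$, so we redraw the whole sample until it occurs, at no query cost. After this conditioning,

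$$\mathbb E\hat e(h^\star)\le72\,\mathrm{OPT}.\tag{8}$$

**Step 3: Discarding.** Query $x_1,\dots,x_f$. In each separated pair, discard a member $h$ with the larger $\hat e$. It has $\hat e(h)\ge w/32$, so its surviving partner is within distance $2w\le64\hat e(h)$.

Let $J$ be the largest index such that $c$ is wrong at $x_J$, or $0$ if there is none. Keep $a_J$, and discard the other $f$ members of $\{a_0,\dots,a_f\}$. For $l\ne J$, put $j=\max\{l,J\}$. Then $a_l$ is wrong at $x_j$:

- If $l>J$, then $c$ is right at $x_l$, and $a_l$ differs from $c$ there.
- If $l<J$, then $B_{a_l}\subseteq F_1\cup\dots\cup F_l$. So $a_l$ equals $c$ at $x_J$, where $c$ is wrong.

Consequently,

$$d(a_l,a_J)\le2|B_{a_j}|\le32|F_j|\le32\hat e(a_l).$$

Every candidate $h$ discarded in this step is thus within $64\hat e(h)$ of a survivor. By (8) and Step 1, the best survivor has expected error at most $(1+64\cdot72)\,\mathrm{OPT}$.

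**Step 4: Spending the savings.** We have used $q+f$ queries and discarded $2q+f+\sigma$ candidates. If $k$ candidates survive, then $k-1+z$ queries remain, where $z=q+\sigma$. Apart from members of quartets and covered pairs, there are at most three survivors. Hence

$$k\le2q+2p+3\le144z+3.$$

There is therefore an absolute constant $k_0$ such that $k\ge k_0$ implies $z\ge(k-1)/200$. Enlarging $k_0$ if necessary, Theorem 1 at $t=1+1/200$ gives ratio at most $2$ on the survivors within the remaining budget.

If $k<k_0$, run $k-1$ successive duels of size one. By Lemma 2 their ratio is at most $7^{k_0}$. Either procedure uses fresh randomness, so its guarantee holds conditionally on the survivors. Multiplying by the bound from Step 3 gives an absolute constant. ∎
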